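# Replicable Mean Estimation in Every Norm using Weak Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples are needed to estimate a mean replicably when the error is measured in an arbitrary norm. An estimator is $\rho$-replicable if two runs on independent samples, with a shared random seed, return the same answer with probability at least $1-\rho$. Existing bounds concern $\ell_q$ norms and, outside the Euclidean case, lose logarithmic factors. We show that for every norm the answer is governed by the first Dirichlet eigenvalue $\lambda$ of the unit ball, with the Laplacian weighted by the covariance of the data. Four results are proved: (i) under a covariance bound, the sample complexity at accuracy $\varepsilon\le\sigma$ and confidence $1-\delta$ is $\Theta(\lambda\rho^{-2}\varepsilon^{-2}+\sigma^2\varepsilon^{-2}\log(1/\delta))$, where $\sigma^2$ is the weak variance and the constants are universal; (ii) the same eigenvalue determines the cost of any finite family of statistical queries on a finite domain at high accuracy; (iii) for Gaussian data below this sample size, the best probability of replicating a correct answer decays as $\exp(-\Theta(\lambda/(m\varepsilon^2)))$, where $m$ is the number of samples; (iv) replicably learning the distribution function of a bounded density on $[0,1]$ takes $\Theta(\rho^{-2}\varepsilon^{-2}\log^3(1/\varepsilon))$ samples.

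## I. Introduction

Replicability, introduced by Impagliazzo, Lei, Pitassi and Sorrell [1], asks that a learning algorithm give exactly the same output when it is rerun on fresh data. Mean estimation is the basic subroutine of replicable algorithms, and the application dictates the norm: the maximum norm for statistical queries, the operator norm for matrices, the Kolmogorov distance for distribution functions. Without replicability, there is a theory of mean estimation that covers all norms at once [2]. This paper gives such a theory for replicable estimators.

Bun et al. [3] gave high-dimensional replicable estimators based on correlated sampling. Hopkins, Impagliazzo, Kane, Liu and Ye [4] related the problem to tilings of small surface area. For covariance at most the identity in $\mathbb R^n$, they obtained $\Theta(n^2/(\rho\varepsilon)^2)$ in $\ell_2$. They then asked how far this extends to other norms, and obtained $\tilde\Theta(n/(\rho\varepsilon)^2)$ in $\ell_\infty$ along with corresponding bounds in $\ell_q$, $q\ge2$. For $n$ coins and normalized $\ell_1$ error, a lower bound of order $n/(\rho^2\varepsilon^2\log^6 n)$ appears in [5]. The recent work [6] removes the logarithms in $n$, but loses the inverse-square dependence on $\rho$. To our knowledge, no characterization for general norms or general covariances was available.

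The usual route to a lower bound is the isoperimetric inequality, which sees only the volume of the unit ball. Volume is not the right parameter in general. For Euclidean error and coordinate variances $\sigma_i^2$ it gives $n^2(\prod_i\sigma_i)^{2/n}$, while the truth turns out to be $(\sum_i\sigma_i)^2$. For $\sigma_i=1/i$ the first quantity is bounded and the second grows like $\log^2n$. We replace volume by the smallest mass that the weak (measure-valued) derivative [7] of a density on the unit ball can have. This quantity bounds the sample complexity from both sides.

The rounding step is correlated sampling [8] applied to a smooth density, as in the foams of [9]. Alon and Klartag [10] and Naor [11] connected such partitions with Cheeger constants and Dirichlet eigenvalues. The lower bound starts from the observation of [4] that a replicable algorithm induces an approximate tiling. We weight that tiling by a prior and cut each cell off near its own label. This gives an inequality of van Trees type that loses no logarithms and needs only a neighborhood of radius $10\varepsilon$ in parameter space.

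The contributions are the following.

1. The sample complexity of replicable mean estimation under a covariance bound, up to universal constants, for every norm (Theorem 4).
2. The corresponding characterization for arbitrary statistical queries on a finite domain, at high accuracy (Theorem 5).
3. The exponential rate at which replication fails when there are too few samples (Theorem 6).
4. Explicit rates for all unconditional norms, for coins, and for distribution functions (Sec. VI).

Sec. II fixes the model. Sec. III bounds the instability of rounding by a weak derivative, and Sec. IV builds the estimator. Sec. V contains the lower bound and the complexity results, and Sec. VI applies them. Proofs are in the Appendix. All results concern sample size; we make no claim about running time.

## II. Problem Formulation and the Dirichlet Eigenvalue

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with closed unit ball $K$ and dual norm $\|\cdot\|_*$. A distribution $D$ has mean $\mu_D$ and covariance $\Sigma_D$. An *estimator* is a measurable map $A(S;\omega)$ of a sample $S\sim D^m$ and an independent seed $\omega$. It is *$\rho$-replicable* and *$(\varepsilon,\delta)$-accurate* on a class $\mathcal D$ if, for all $D\in\mathcal D$ and independent $S,S'\sim D^m$,
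$$
\mathbb P\{A(S;\omega)\ne A(S';\omega)\}\le\rho,\qquad \mathbb P\{\|A(S;\omega)-\mu_D\|>\varepsilon\}\le\delta .
$$
The least $m$ for which such an estimator exists is denoted $m^*$. Throughout, $\rho,\delta\in(0,1/10]$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

For $\Sigma\succeq0$ write $|x|_\Sigma=(x^\top\Sigma x)^{1/2}$. The *weak variance* and the *Gaussian mean norm* are
$$
\sigma^2(K,\Sigma)=\max_{\|\xi\|_*\le1}|\xi|_\Sigma^2,\qquad w(K,\Sigma)=\mathbb E\|G\|,\quad G\sim\mathcal N(0,\Sigma).
$$
For Gaussian data, $O(1+(w^2+\sigma^2\log(1/\delta))/\varepsilon^2)$ samples suffice if replicability is not required. The parameter that governs replicability is
$$
\lambda(K,\Sigma)=\inf_u\frac{\int|\nabla u|_\Sigma^2}{\int u^2},\tag{1}
$$
where $u$ ranges over nonzero Lipschitz functions vanishing outside $K$. For $\Sigma\succ0$ this is the first Dirichlet eigenvalue of $-\sum_{ij}\Sigma_{ij}\partial_i\partial_j$ on $K$. We drop the arguments when they are clear.

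By (1), $\lambda$ is monotone and homogeneous of degree one in $\Sigma$, and it decreases as $K$ grows. Also $\lambda(aK,\Sigma)=a^{-2}\lambda(K,\Sigma)$, and $\lambda(TK,T\Sigma T^\top)=\lambda(K,\Sigma)$ for invertible $T$.

## III. Rounding Theorem via Hahn–Jordan

Call a probability density $p$ *admissible* if it is Lipschitz and vanishes outside $K$. Its derivative in a direction $v\neq 0$ is a signed measure of total mass zero. The Jordan decomposition writes it as
$$
\partial_vp=c_p(v)\,\{p_v^+-p_v^-\},\qquad c_p(v)=\tfrac12\int|\langle v,\nabla p\rangle|,
$$
where $p_v^\pm$ are mutually singular probability densities. Thus $c_p(v)$ is the rate at which mass must be relocated when $p$ is translated along $v$. Define
$$
g(p,\Sigma)=\int|\nabla p|_\Sigma,\qquad h(K,\Sigma)=\inf_{p\text{ admissible}}g(p,\Sigma).\tag{2}
$$

**Theorem 1** (Rounding). *For every admissible $p$ and $a>0$ there is a random map $Q:\mathbb R^n\to\mathbb R^n$ with $\|Q(x)-x\|\le a$ and the following property. If $V$ is independent of $Q$ and $\mathbb E VV^\top\preceq t\Sigma$, then for every $x$,*
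$$
\mathbb P\{Q(x+V)\ne Q(x)\}\le\frac{2\,\mathbb E c_p(V)}{a}\le\frac{\sqrt t\,g(p,\Sigma)}{a}.
$$

*Discussion:* See Appendix A. The seed will encode $Q$, and $V$ will be the error of an empirical mean. Only second moments of $V$ enter, so the data may be heavy-tailed. The best possible value of $g$ is comparable to $\sqrt\lambda$.

**Proposition 1.** *If $\mathbb EVV^\top\preceq t\Sigma$, then $\mathbb E\|V\|\le\sqrt t\,h$. Moreover $\max\{\sigma,w\}\le h\le2\sqrt\lambda$, and $\lambda\le128h^2$ when $\Sigma\succ0$.*

*Discussion:* For $\Sigma\succ0$, $h$ is the Cheeger constant of $\Sigma^{-1/2}K$. The comparison with $\lambda$ is Cheeger's inequality and its known reverse for convex sets, whose sharp form is in [12]. Appendix B gives a short proof, based on a lemma that is also needed for Theorem 6.

**Example 1.** Suppose $K$ contains the box $\prod_i[-a_i,a_i]$. Take $u(x)=\prod_i\cos(\pi x_i/2a_i)$ on the box and zero elsewhere. The integrals $\int\partial_iu\,\partial_ju$ vanish for $i\ne j$. Hence, for every $\Sigma$, diagonal or not,
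$$
\lambda(K,\Sigma)\le\frac{\pi^2}{4}\sum_i\frac{\Sigma_{ii}}{a_i^2}.\tag{3}
$$

## IV. Replicable Estimation via Rounding

Rounding the empirical mean gives replicability. A second estimate, which need not be replicable, supplies the confidence level.

### A. Estimating an Anchor

We use a median-of-means estimate in the manner of [2]. Let $k$ be the least odd integer with $k\ge8\log(1/\min\{\delta,\rho/4\})$. Form $k$ disjoint blocks of $\lfloor m/k\rfloor$ samples, with means $Z_1,\dots,Z_k$. The *anchor* $\tilde\mu$ is the minimizer, of least Euclidean length, of the convex function
$$
F(x)=\max_{\|\xi\|_*\le1}\big|\operatorname{median}_j\langle\xi,Z_j\rangle-\langle\xi,x\rangle\big|.\tag{4}
$$

### B. The Estimator

**Algorithm 1** (Anchored rounding)

- **Input:** a sample $X_1,\dots,X_m$, an admissible density $p$, and the shared seed.
- **Step 1.** Use the seed to draw the map $Q$ of Theorem 1 with $a=\varepsilon/3$.
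- **Step 2.** Set $Y=Q(\bar X)$, where $\bar X$ is the empirical mean.
- **Step 3.** Compute the anchor $\tilde\mu$ from (4).
- **Step 4.** Return $Y$ if $\|Y-\tilde\mu\|\le2\varepsilon/3$. Otherwise return $\tilde\mu$.

**Theorem 2.** *Suppose $g(p,\Sigma_D)\le H$ and $\sigma(K,\Sigma_D)\le s$ for all $D\in\mathcal D$. Algorithm 1 is $\rho$-replicable and $(\varepsilon,\delta)$-accurate on $\mathcal D$ whenever*
$$
m\ge C\Big[\frac{H^2}{\rho^2\varepsilon^2}+\Big(1+\frac{s^2}{\varepsilon^2}\Big)\log\frac1{\rho\delta}\Big].
$$

*Discussion:* See Appendix C. Both runs usually return $Q(\mu_D)$, which does not depend on the data. Because of Step 4, the costs of replicability and of confidence add instead of multiplying.

## V. Lower Bound, Complexity, & Agreement Analysis

This section shows that Algorithm 1 is optimal and then describes what can be achieved with fewer samples.

### A. An Information Inequality

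Consider a model $\{P_\theta\}$ with densities $q_\theta$, indexed by an open set $\Theta\subseteq\mathbb R^n$. The goal is to estimate $\theta$. Fix $\Sigma\succ0$ and a prior density $\nu$.

*Assumptions:*

(i) The map $\theta\mapsto\sqrt{q_\theta}$ is continuously differentiable into $L^2$.

(ii) The density $\nu$ is Lipschitz and has compact support in $\Theta$.

(iii) On the support of $\nu$, the Fisher information of one sample satisfies $I(\theta)\preceq\Sigma^{-1}$.

Assumption (i) holds for Gaussian location models and for smoothly parametrized positive distributions on a finite set.

**Theorem 3.** *Under (i)–(iii), every estimator of $\theta$ that is $\rho$-replicable and $(\varepsilon,\delta)$-accurate on the support of $\nu$ satisfies*
$$
8\rho\sqrt m+\int|\nabla\nu|_\Sigma\ \ge\ \frac{h(K,\Sigma)}{5\varepsilon}.\tag{5}
$$
*In particular, if the information bound and both guarantees hold on a ball $\theta_0+10\varepsilon K\subset\Theta$, then*
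$$
m\ge\frac{h^2}{6400\,\rho^2\varepsilon^2}\ge\frac{c\,\lambda(K,\Sigma)}{\rho^2\varepsilon^2}.\tag{6}
$$

*Discussion:* See Appendix D. As in the van Trees inequality, the left side of (5) has one term for the data and one for the prior. The prior that gives (6) is a dilation of a nearly optimal rounding density. So the same density yields both the estimator and the hard instance.

### B. Sample Complexity

**Theorem 4** (Main result). *Fix any norm on $\mathbb R^n$ and any $\Sigma\succ0$. For the class of all distributions with $\Sigma_D\preceq\Sigma$, and $0<\varepsilon\le\sigma$,*
$$
m^*\asymp\frac{\lambda(K,\Sigma)}{\rho^2\varepsilon^2}+\frac{\sigma^2(K,\Sigma)\log(1/\delta)}{\varepsilon^2}.
$$
*The lower bound holds for every $\varepsilon>0$, already for the family $\{\mathcal N(\theta,\Sigma)\}$. For $\varepsilon>\sigma$ the upper bound holds with the extra term $C\log(1/(\rho\delta))$.*

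*Discussion:* See Appendix E. The constants do not depend on the dimension, the norm or the covariance. Compared with ordinary Gaussian mean estimation, replicability replaces $w^2$ by $\lambda/\rho^2$ and leaves the confidence term unchanged.

For statistical queries the covariance varies with the unknown distribution. Let $\mathcal Z$ be a finite set, and let $\phi:\mathcal Z\to\mathbb R^n$ have an image that affinely spans $\mathbb R^n$. The task is to estimate $\mathbb E_P\phi$ from samples of an arbitrary distribution $P$ on $\mathcal Z$. Put
$$
\Sigma_P=\operatorname{Cov}_P(\phi),\qquad\Lambda=\sup_P\lambda(K,\Sigma_P).
$$

**Theorem 5.** *Let $\delta\ge e^{-1/\rho^2}$. Then $m^*\le C\Lambda/(\rho\varepsilon)^2$ for all $\varepsilon\le\sqrt\Lambda$. There is $\varepsilon_0>0$, depending only on $\phi$ and $K$, such that $m^*\ge c\Lambda/(\rho\varepsilon)^2$ for all $\varepsilon\le\varepsilon_0$.*

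*Discussion:* Appendix F has the proof and a formula for $\varepsilon_0$. A minimax argument shows that one rounding density serves all $P$, so the covariance need not be estimated. We do not claim that the upper bound is tight for $\varepsilon>\varepsilon_0$.

### C. Agreement Below the Threshold

For Gaussian data, sample sizes between $w^2/\varepsilon^2$ and $\lambda/\varepsilon^2$ allow accuracy but not replicability. To quantify this, let
$$
\alpha(m)=\sup_A\ \inf_{\theta\in\mathbb R^n}\ \mathbb P\{A(S;\omega)=A(S';\omega)\in\theta+\varepsilon K\},
$$
where $S,S'$ are independent samples of size $m$ from $\mathcal N(\theta,\Sigma)$.

**Theorem 6.** *For every norm, every $\Sigma\succ0$ and every $m\ge32w^2/\varepsilon^2$,*
$$
\frac14\exp\Big(-\frac{18\lambda}{m\varepsilon^2}\Big)\le\alpha(m)\le2\exp\Big(-\frac{\lambda}{4m\varepsilon^2}\Big).
$$

*Discussion:* See Appendix G. This is a strong converse to Theorem 4: with $L$ times fewer than $\lambda/\varepsilon^2$ samples, the chance of agreeing on a correct answer is exponentially small in $L$.

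## VI. Case Studies

We now evaluate $\lambda$. A norm is *unconditional* if it is invariant under sign changes of the coordinates.

**Corollary 7.** *For an unconditional norm and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$, Theorem 4 holds with*
$$
\lambda\asymp\min_{a>0,\ \|a\|\le1}\ \sum_i\frac{\sigma_i^2}{a_i^2}.
$$
*For $\ell_q$, $1\le q\le\infty$, this is $(\sum_i\sigma_i^\beta)^{2/\beta}$, where $1/\beta=1/2+1/q$. For $\ell_2$ and any $\Sigma\succ0$, $\lambda\asymp(\operatorname{tr}\Sigma^{1/2})^2$.*

**Corollary 8.** *Let $\varepsilon\le c$ and $\delta\ge e^{-1/\rho^2}$. Suppose $\frac1n\|x\|_1\le\|x\|\le\|x\|_\infty$ for all $x$. Estimating the mean of a product distribution on $\{0,1\}^n$ has $m^*\asymp n/(\rho\varepsilon)^2$.*

*Discussion:* Both are proved in Appendix H. Corollary 8 removes the logarithms from the bounds of [4], [5] and keeps the full dependence on $\rho$. Known eigenvalue estimates give further rates. For a unitarily invariant norm on $d\times d$ matrices, Gunes and Naor [13] proved $\lambda(K,\mathrm{Id})\asymp d^3\|I_d\|^2$. So the replicability term in operator norm is of order $d^3/(\rho\varepsilon)^2$.

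The last case is learning a distribution function in the supremum norm. Without replicability, $O(\log(1/\delta)/\varepsilon^2)$ samples suffice by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Theorem 9.** *Let $\varepsilon\le1/80$ and $\delta\ge e^{-1/\rho^2}$.*

*(a) For all distributions on $\{1,\dots,N\}$, $N\ge2$,*
$$
\frac{c\log^3\min\{N,1/\varepsilon\}}{\rho^2\varepsilon^2}\le m^*\le\frac{C\log^3N}{\rho^2\varepsilon^2}.
$$

*(b) For distributions on $[0,1]$ with density at most $2$,*
$$
m^*\asymp\frac{\log^3(1/\varepsilon)}{\rho^2\varepsilon^2}.
$$

*Discussion:* See Appendix I. The upper bound uses the dyadic decomposition familiar from private counting [14]. The lower bound shows that all three logarithms are necessary. It rests on the fact that $\lambda/2$ is the rate at which Brownian motion leaves $K$. Here that Brownian motion is a discretized Brownian sheet pinned at one edge, and Talagrand's small ball theorem [15] applies.

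## Appendix: Proofs

Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Let $B_\tau$ be Brownian motion started at $0$ with covariance $\tau\Sigma$, and let $\mathsf H_\tau$ denote convolution with $\mathcal N(0,\tau\Sigma)$. For $\Sigma\succ0$, the semigroup of this motion killed on leaving the interior of $K$ has $L^2$ norm $e^{-\tau\lambda(K,\Sigma)/2}$. The norm is attained at a bounded positive eigenfunction.

### A. Proof of Theorem 1

Let $\{(Y_i,U_i,T_i)\}$ be a Poisson process with Lebesgue intensity on $\mathbb R^n\times(0,\infty)^2$. Put $p_x(y)=a^{-n}p((y-x)/a)$. The region under the graph of $p_x$ has measure one, so the times $T_i$ of the points with $U_i<p_x(Y_i)$ form a unit-rate Poisson process. Let $Q(x)$ be the location $Y_i$ of the earliest such point, and set $Q(x)=x$ on the null event that this is undefined. Then $\|Q(x)-x\|\le a$.

Fix $x,x'$. The earliest point under the graph of $\max\{p_x,p_{x'}\}$ is uniform in that region. If it lies under both graphs, then $Q(x)=Q(x')$. Hence
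$$
\mathbb P\{Q(x)=Q(x')\}\ge\frac{\int\min\{p_x,p_{x'}\}}{\int\max\{p_x,p_{x'}\}}\ge1-\int|p_x-p_{x'}|.\tag{7}
$$
Integrating the derivative of $p$ along a segment gives the first bound below, and Cauchy–Schwarz gives the second:
$$
\int|p(\cdot-v)-p|\le2c_p(v),\qquad 2\,\mathbb Ec_p(V)=\int\mathbb E|\langle V,\nabla p\rangle|\le\sqrt t\,g(p,\Sigma).\tag{8}
$$
Apply (7) with $x'=x+V$, and (8) with $v=V/a$. ∎

### B. Proof of Proposition 1

Let $p$ be admissible and $\|\xi\|_*\le1$. Since $|\langle\xi,x\rangle|\le1$ on $K$, integration by parts gives
$$
\langle\xi,v\rangle=-\int\langle\xi,x\rangle\,\partial_vp(x)\,dx\le2c_p(v).
$$
So $\|v\|\le2c_p(v)$, and (8) yields $\mathbb E\|V\|\le\sqrt t\,h$. Taking $V=G$ gives $w\le h$.

If $|\xi|_\Sigma>0$, the vector $v=\Sigma\xi/|\xi|_\Sigma$ satisfies $vv^\top\preceq\Sigma$ and $\|v\|\ge|\xi|_\Sigma$. Taking $V=v$ gives $\sigma\le h$.

For $u$ as in (1) with $\int u^2=1$, we have $g(u^2,\Sigma)\le2(\int|\nabla u|_\Sigma^2)^{1/2}$ by Cauchy–Schwarz. Hence $h\le2\sqrt\lambda$. The reverse bound uses a lemma.

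**Lemma 1.** *Let $\Sigma\succ0$ and $0<\tau\le1/(16w^2)$. If $f\in L^2$ vanishes outside $K$, then*
$$
\langle f,\mathsf H_\tau f\rangle\le2e^{-\tau\lambda/8}\|f\|_{L^2}^2.
$$

*Proof.* Replacing $f$ by $|f|$, assume $f\ge0$. A Brownian bridge of duration $\tau$ from $x\in K$ to $x'\in K$ is the sum of a segment in $K$ and the process $B_r-(r/\tau)B_\tau$. It stays in the interior of $2K$ if $\sup_{r\le\tau}\|B_r\|<1/2$. By Doob's inequality, this condition fails with probability at most $2\sqrt\tau\,w\le1/2$.

So on $K\times K$, the heat kernel killed outside the interior of $2K$ is at least half the free kernel. The killed semigroup has norm $e^{-\tau\lambda(2K,\Sigma)/2}=e^{-\tau\lambda/8}$. ∎

Now take an admissible $p$, write $g=g(p,\Sigma)\ge w$, and set $\tau=1/(16g^2)$. By (8),
$$
\langle\sqrt p,\mathsf H_\tau\sqrt p\rangle\ge\mathbb E\int\min\{p,p(\cdot-B_\tau)\}\ge1-\tfrac12\sqrt\tau\,g=\tfrac78 .
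$$
Lemma 1 gives $e^{-\lambda/(128g^2)}\ge7/16>e^{-1}$, so $\lambda\le128g^2$. Take the infimum over $p$. ∎

### C. Proof of Theorem 2

Write $\mu=\mu_D$, $b=\lfloor m/k\rfloor$ and $r=\varepsilon/6$. For $C$ large enough, the assumption on $m$ implies
$$
b\ge\max\{1,32s^2/r^2\},\qquad kb\ge(32H/r)^2,\qquad m\ge(12H/(\rho\varepsilon))^2 .
$$

*The anchor.* Let $\psi(t)=\operatorname{clip}(2t/r-1)$ and
$$
\Psi=\sup_{\|\xi\|_*\le1}\frac1k\sum_j\psi(\langle\xi,Z_j-\mu\rangle).
$$
By Chebyshev's inequality, each summand has mean at most $4s^2/(br^2)\le1/8$. The function $\psi$ is $(2/r)$-Lipschitz. Let $\eta_j$ be independent random signs. Symmetrization, contraction and Proposition 1 give
$$
\mathbb E\Psi\le\frac18+\frac4r\,\mathbb E\Big\|\frac1k\sum_j\eta_j(Z_j-\mu)\Big\|\le\frac18+\frac{4H}{r\sqrt{kb}}\le\frac14 .
$$
By the bounded differences inequality, $\mathbb P\{\Psi\ge1/2\}\le e^{-k/8}\le\min\{\delta,\rho/4\}$.

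Suppose $\Psi<1/2$. For each $\xi$ in the dual ball, fewer than half of the blocks have $\langle\xi,Z_j-\mu\rangle\ge r$. Using both $\xi$ and $-\xi$ gives $F(\mu)\le r$. Therefore $\|\tilde\mu-\mu\|\le F(\tilde\mu)+F(\mu)\le\varepsilon/3$.

*Accuracy.* The output is always within $2\varepsilon/3$ of $\tilde\mu$. So it is within $\varepsilon$ of $\mu$ with probability at least $1-\delta$.

*Replicability.* By Theorem 1, $\mathbb P\{Y\ne Q(\mu)\}\le3H/(\varepsilon\sqrt m)\le\rho/4$. If $Y=Q(\mu)$ and $\Psi<1/2$, then $\|Y-\tilde\mu\|\le2\varepsilon/3$ and the output is $Q(\mu)$. Each run therefore returns $Q(\mu)$ with probability at least $1-\rho/2$. A union bound over the two runs completes the proof. ∎

### D. Proof of Theorem 3

Fix the seed $\omega$, and define
$$
f_y(\theta)=\mathbb P_\theta\{A(S;\omega)=y\},\qquad d(\theta)=1-\sum_yf_y(\theta)^2,
$$
$$
e(\theta)=\mathbb P_\theta\{\|A(S;\omega)-\theta\|>\varepsilon\}.
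$$
Here $d$ is the conditional probability that two runs disagree. On the support of $\nu$ we have $\mathbb E_\omega d\le\rho$ and $\mathbb E_\omega e\le\delta$.

*Step 1: the functions $f_y$ vary slowly.* By (i), $f_y$ is $C^1$ and
$$
\nabla f_y=\mathbb E_\theta\big[(\mathbf 1\{A=y\}-\tfrac12)\,\mathcal S\big],
$$
where the score $\mathcal S$ of the sample has mean zero and covariance $mI(\theta)$. By (iii) and Cauchy–Schwarz, $|\langle v,\nabla f_y\rangle|\le\frac12(m\,v^\top\Sigma^{-1}v)^{1/2}$ on the support of $\nu$. Taking $v=\Sigma\nabla f_y$ gives
$$
|\nabla f_y|_\Sigma\le\sqrt m/2.\tag{9}
$$

*Step 2: soft cells.* Put $\kappa_y=\operatorname{clip}(4f_y-2)$. The open sets $\{f_y>1/2\}$ are disjoint. So only countably many $\kappa_y$ are nonzero, and at most one is nonzero at any $\theta$.

We have $\max_yf_y\ge1-d$. Also $2t-1\le\operatorname{clip}(4t-2)\le4t/3$ on $[0,1]$. Hence
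$$
1-2d\le\sum_y\kappa_y\le1,\qquad\sum_y\kappa_y\mathbf 1\{\|\theta-y\|>\varepsilon\}\le\tfrac43e.\tag{10}
$$
Almost everywhere, $\nabla\kappa_y$ vanishes unless $1/2<f_y<3/4$. In that case $f_y$ is the largest atom, so $d\ge1/4$. With (9), this gives, almost everywhere on the support of $\nu$,
$$
\sum_y|\nabla\kappa_y|_\Sigma\le2\sqrt m\,\mathbf 1\{d\ge1/4\}\le8\sqrt m\,d.\tag{11}
$$

*Step 3: confining the cells.* Let $\chi_y(\theta)=\operatorname{clip}(2-\|\theta-y\|/\varepsilon)$. The gradient of a norm lies in the dual unit ball, so almost everywhere
$$
|\nabla\chi_y|_\Sigma\le\frac\sigma\varepsilon\,\mathbf 1\{\|\theta-y\|>\varepsilon\}.
$$
The function $u_y=\nu\chi_y\kappa_y$ is nonnegative and Lipschitz, and it vanishes outside $y+2\varepsilon K$. By (2) and scaling,
$$
\frac h{2\varepsilon}\int u_y\le\int|\nabla u_y|_\Sigma .
$$
Sum over $y$, apply the product rule, and use (10) and (11):
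$$
\frac h{2\varepsilon}\int\nu\,\big(1-2d-\tfrac43e\big)\le\int|\nabla\nu|_\Sigma+\frac{4\sigma}{3\varepsilon}\int\nu\,e+8\sqrt m\int\nu\,d .
$$

*Step 4: averaging.* Take expectations over $\omega$. Since $\rho,\delta\le1/10$ and $\sigma\le h$,
$$
\frac h{3\varepsilon}\le\int|\nabla\nu|_\Sigma+\frac{2h}{15\varepsilon}+8\rho\sqrt m .
$$
This is (5).

For (6), take $\nu(\theta)=(10\varepsilon)^{-n}p((\theta-\theta_0)/(10\varepsilon))$ with $p$ admissible. Then $\int|\nabla\nu|_\Sigma=g(p,\Sigma)/(10\varepsilon)$. Letting $g(p,\Sigma)$ tend to $h$ gives $8\rho\sqrt m\ge h/(10\varepsilon)$. Proposition 1 converts $h^2$ to $\lambda$. ∎

### E. Proof of Theorem 4

Choose $p$ with $g(p,\Sigma)\le2h\le4\sqrt\lambda$. Theorem 2 applies with $H=4\sqrt\lambda$ and $s=\sigma$. Since $\sigma^2\log(1/\rho)\le4\lambda/\rho^2$, it gives both upper bounds.

The model $\mathcal N(\theta,\Sigma)$ has $I(\theta)=\Sigma^{-1}$, so (6) gives $m\ge c\lambda/(\rho\varepsilon)^2$.

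For the confidence term, let $\xi$ attain $\sigma$ and put $v=\Sigma\xi/\sigma$. Then $v^\top\Sigma^{-1}v=1$ and $\|v\|\ge\sigma$. The means $0$ and $3\varepsilon v/\sigma$ are more than $2\varepsilon$ apart. The Kullback–Leibler divergence between the two sample laws is $9m\varepsilon^2/(2\sigma^2)$. The Bretagnolle–Huber inequality gives
$$
2\delta\ge\tfrac12\exp\big(-9m\varepsilon^2/(2\sigma^2)\big).
$$
As $\delta\le1/10$, this forces $m\ge c\sigma^2\log(1/\delta)/\varepsilon^2$. ∎

### F. Proof of Theorem 5

*Upper bound.* For each $x$, the variance $x^\top\Sigma_Px$ is concave in $P$, and so is its square root. Thus $g(p,\Sigma_P)$ is concave and continuous in $P$ on a compact simplex. It is also convex in $p$. The minimax theorem [16] and Proposition 1 give
$$
\inf_p\max_Pg(p,\Sigma_P)=\max_Ph(K,\Sigma_P)\le2\sqrt\Lambda .
$$
Apply Theorem 2 with $H=4\sqrt\Lambda$ and $s=2\sqrt\Lambda$. Its second term is $O(\Lambda/(\rho\varepsilon)^2)$, because $\varepsilon\le\sqrt\Lambda$ and $\log(1/(\rho\delta))\le2/\rho^2$.

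*Lower bound.* Choose $P$ with $\lambda(K,\Sigma_P)\ge\Lambda/2$, and let $P_0$ be its equal mixture with the uniform distribution. Then $\Sigma_0=\Sigma_{P_0}$ is positive definite and $\Sigma_0\succeq\Sigma_P/2$. So $\lambda(K,\Sigma_0)\ge\Lambda/4$. Set
$$
\theta_0=\mathbb E_{P_0}\phi,\qquad\ell(z)=\Sigma_0^{-1}(\phi(z)-\theta_0),\qquad\varepsilon_0=\frac1{20\max_z\|\ell(z)\|_*},
$$
and consider the model
$$
P_\theta(z)=P_0(z)\big(1+\langle\ell(z),\theta-\theta_0\rangle\big).
$$
It has total mass one and satisfies $\mathbb E_{P_\theta}\phi=\theta$. If $\varepsilon\le\varepsilon_0$ and $\theta\in\theta_0+10\varepsilon K$, the factor in parentheses is at least $1/2$. Hence
$$
I(\theta)=\sum_z\frac{P_0(z)\,\ell(z)\ell(z)^\top}{1+\langle\ell(z),\theta-\theta_0\rangle}\preceq2\Sigma_0^{-1}.
$$
Apply (6) with $\Sigma=\Sigma_0/2$. ∎

### G. Proof of Theorem 6

Divide the data by $\varepsilon$. The accuracy becomes $1$, and $\bar X\sim\mathcal N(\theta,t\Sigma)$ with $t=1/(m\varepsilon^2)$.

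*Upper bound.* Since $2t\le1/(16w^2)$, Lemma 1 bounds an operator norm on $L^2$:
$$
\gamma:=\|\mathbf 1_K\mathsf H_t\|_{\rm op}^2=\|\mathbf 1_K\mathsf H_{2t}\mathbf 1_K\|_{\rm op}\le2e^{-t\lambda/4}.
$$
The same holds for every translate of $K$.

Fix the seed. The sample laws are mutually absolutely continuous, so the atoms $y$ of the output form one countable set for all $\theta$. By sufficiency, $b_y(x)=\mathbb P\{A=y\mid\bar X=x\}$ does not depend on $\theta$. Also $\sum_yb_y\le1$. The probability of agreement on a correct answer is
$$
J(\theta)=\sum_y\mathbf 1_{y+K}(\theta)\,(\mathsf H_tb_y)(\theta)^2 .
$$
Let $E=[-M,M]^n$ and $E'=[-M-\sqrt M,M+\sqrt M]^n$. Then $\eta_M=\sup_{\theta\in E}\mathbb P_\theta\{\bar X\notin E'\}$ tends to $0$ as $M\to\infty$. For $\theta\in E$, replacing every $b_y$ by $b_y\mathbf 1_{E'}$ lowers $J(\theta)$ by at most $2\eta_M$. Writing $|E|$ for volume,
$$
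\int_EJ\le\gamma\sum_y\int_{E'}b_y^2+2\eta_M|E|\le\gamma|E'|+2\eta_M|E| .
$$
Average over the seed, divide by $|E|$, and let $M\to\infty$. This gives $\alpha(m)\le\gamma$.

*Lower bound.* Take a Lipschitz $u\ge0$ vanishing outside $K/3$, with $\int u^2=1$, and put $\mathcal E=\int|\nabla u|_\Sigma^2$. Output $Q(\bar X)$, where $Q$ is built from $p=u^2$ and $a=1$.

Let $V,V'$ be the errors of the two empirical means, and let $R=\langle u(\cdot-V),u(\cdot-V')\rangle$. For the two translated densities, Cauchy–Schwarz gives $R^2\le\int\min\cdot\int\max$, and $\int\max\le2$. By (7), the runs agree with conditional probability at least $R^2/4$.

On the event $\Omega=\{\|V\|,\|V'\|\le2/3\}$, both outputs are correct. Let $\bar u=\mathbb E[u(\cdot-V)\mathbf 1\{\|V\|\le2/3\}]$. By independence, $\mathbb E[R\mathbf 1_\Omega]=\|\bar u\|_{L^2}^2$. Since $\langle u,u(\cdot-v)\rangle=0$ for $\|v\|>2/3$,
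$$
\|\bar u\|_{L^2}\ge\langle u,\bar u\rangle=\langle u,\mathsf H_tu\rangle\ge e^{-t\mathcal E/2}.
$$
The last step follows from Plancherel's identity and Jensen's inequality. Therefore
$$
\alpha(m)\ge\tfrac14\mathbb E[R^2\mathbf 1_\Omega]\ge\tfrac14\big(\mathbb E[R\mathbf 1_\Omega]\big)^2\ge\tfrac14e^{-2t\mathcal E}.
$$
Let $\mathcal E$ tend to $\lambda(K/3,\Sigma)=9\lambda$. ∎

### H. Proofs of Corollaries 7 and 8

*Corollary 7.* If $a>0$ and $\|a\|\le1$, unconditionality puts the box $\prod_i[-a_i,a_i]$ inside $K$. So (3) gives the upper bound on $\lambda$.

Conversely, take $u$ as in (1) with $\int u^2=1$, and let $X$ have density $u^2$. The density of $X_i$ is at most
$$
\tfrac12\int|\partial_i(u^2)|\le b_i:=\|\partial_iu\|_{L^2}.
$$
Hence $a_i:=\mathbb E|X_i|\ge1/(4b_i)$. By convexity and unconditionality, $\|a\|\le\mathbb E\|X\|\le1$. Thus
$$
\int|\nabla u|_\Sigma^2=\sum_i\sigma_i^2b_i^2\ge\frac1{16}\sum_i\frac{\sigma_i^2}{a_i^2},
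$$
which proves the general formula.

For $\ell_q$, Hölder's inequality gives $(\sum_i\sigma_i^\beta)^{1/\beta}\le(\sum_i\sigma_i^2/a_i^2)^{1/2}\|a\|_q$, with equality for $a_i\propto\sigma_i^{\beta/q}$. For $\ell_2$, rotate so that $\Sigma$ is diagonal. ∎

*Corollary 8.* It suffices to prove the upper bound in $\ell_\infty$. For $\phi(z)=z$ we have $1/16\le\Lambda\le\pi^2n/16$, by Proposition 1 and (3). Theorem 5 applies.

It suffices to prove the lower bound for the norm $\frac1n\|\cdot\|_1$. On $[1/4,3/4]^n$ the Fisher information is at most $6I_n$, so take $\Sigma=I_n/6$. Let $\nu$ be the normalized square of the function in Example 1, translated to this cube. Then $\int|\nabla\nu|_\Sigma\le C\sqrt n$. Corollary 7 and Proposition 1 give $h\ge c\sqrt n$. For $\varepsilon$ below a universal constant, (5) yields $8\rho\sqrt m\ge h/(10\varepsilon)$. ∎

### I. Proof of Theorem 9

On $\{1,\dots,N\}$ take $\phi(z)_i=\mathbf 1\{z\le i\}$ for $1\le i<N$, and $K=[-1,1]^{N-1}$.

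*Upper bounds.* By padding the domain, assume $N=2^L$. For $x\in\mathbb R^{N-1}$ put $x_0=x_N=0$. For each dyadic interval $J=(i,j]$ of length at least two, with midpoint $k$, define
$$
(Tx)_J=2x_k-x_i-x_j .
$$
There are $N-1$ such intervals, arranged in $L$ levels. Since $x_k=(x_i+x_j)/2+(Tx)_J/2$, induction over the levels gives $\|x\|_\infty\le(L/2)\|Tx\|_\infty$. So $T$ is invertible and $TK\supseteq[-2/L,2/L]^{N-1}$.

Up to an additive constant, $(T\phi(z))_J=\mathbf 1\{i<z\le k\}-\mathbf 1\{k<z\le j\}$. Its variance is at most $P(J)$, and $\sum_JP(J)=L$. By (3),
$$
\Lambda\le\pi^2L^3/16 .
$$
Also $\Lambda\ge1/16$ by Proposition 1. Theorem 5 gives the upper bound in (a).

For (b), divide $[0,1]$ into $\lceil4/\varepsilon\rceil$ equal bins. Each has mass at most $\varepsilon/2$. Estimate the distribution function of the bin index to accuracy $\varepsilon/2$, and extend the estimate as a step function.

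*The eigenvalue at the uniform distribution.* The covariance of $\phi$ under the uniform distribution is
$$
(\Sigma_N)_{ij}=\frac{\min\{i,j\}}N-\frac{ij}{N^2}.
$$
We claim that
$$
\lambda_N:=\lambda(K,\Sigma_N)\ge c\log^3N.\tag{12}
$$

First, for any unit ball $K$ and any $\Sigma\succ0$,
$$
\mathbb P\{B_\tau\in K\text{ for all }\tau\le t\}\ge e^{-t\lambda/2}.\tag{13}
$$
Indeed, the positive first eigenfunction $u$ satisfies
$$
e^{-t\lambda/2}u(x)\le(\sup u)\;\mathbb P\{x+B_\tau\in K\text{ for all }\tau\le t\}.
$$
By Anderson's inequality the last probability is largest at $x=0$. Taking the supremum over $x$ gives (13).

Next let $W$ be a Brownian sheet, the centered Gaussian field with covariance $\min\{x,x'\}\min\{\tau,\tau'\}$. Put $M=\sup_{[0,1]^2}|W|$. Talagrand's theorem [15] states that, for all sufficiently small $\eta$,
$$
-\log\mathbb P\{M\le\eta\}\asymp\eta^{-2}\log^3(1/\eta).\tag{14}
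$$
Set $t=\sqrt N$. On $[0,1]\times[0,t]$, write $W$ as the sum of three parts:

1. the field $xW(1,\tau)$;
2. the linear interpolation in $x$ of the values $W(i/N,\tau)-(i/N)W(1,\tau)$;
3. the remainder, which consists of bridges between consecutive grid points.

The parts are uncorrelated and hence independent. We bound the probability that each is at most $1$ in absolute value throughout.

For the first part, (13) in dimension one gives at least $e^{-\pi^2t/8}$. The grid values of the second part form a Brownian motion with covariance $\tau\Sigma_N$, so (13) gives at least $e^{-t\lambda_N/2}$.

On each of the $N$ strips, the third part is bounded by a variable distributed as $2\sqrt{t/N}\,M$. By Markov's inequality, it exceeds $1$ somewhere with probability at most
$$
64N(t/N)^3\,\mathbb EM^6=64\,\mathbb EM^6/\sqrt N .
$$
This is at most $1/2$ for large $N$.

The supremum of $|W|$ on $[0,1]\times[0,t]$ is distributed as $\sqrt t\,M$. Combining these bounds with (14),
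$$
\tfrac12e^{-\pi^2t/8-t\lambda_N/2}\le\mathbb P\{M\le3/\sqrt t\}\le e^{-ct\log^3N}.
$$
This proves (12) for $N$ above a universal constant. For the remaining $N\ge2$, use $\lambda_N\ge\sigma^2/4\ge1/18$.

*Lower bounds.* Let $N'=\min\{N,\lfloor1/(40\varepsilon)\rfloor\}\ge2$. Parametrize the distributions on $\{1,\dots,N'\}$ by their distribution functions $\theta\in\mathbb R^{N'-1}$. Within distance $10\varepsilon$ of the uniform distribution function, every point mass lies in $[1/(2N'),3/(2N')]$. With $v_0=v_{N'}=0$, it follows that
$$
v^\top I(\theta)v=\sum_{i=1}^{N'}\frac{(v_i-v_{i-1})^2}{P_\theta(i)}\le2N'\sum_{i=1}^{N'}(v_i-v_{i-1})^2=2\,v^\top\Sigma_{N'}^{-1}v .
$$
Apply (6) with $\Sigma=\Sigma_{N'}/2$, and then (12). This gives $m\ge c\log^3N'/(\rho\varepsilon)^2$, which proves (a).

For (b), take $N'=\lfloor1/(40\varepsilon)\rfloor$ and spread each point mass uniformly over a bin of length $1/N'$. The resulting densities are at most $3/2$, and the Fisher information is unchanged. Evaluating an estimated distribution function at the bin endpoints preserves both accuracy and replicability. The same bound therefore applies. ∎
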